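\documentclass[11pt,fleqn]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=2pt}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BL}{\mathcal{B}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
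\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\bfseries The logarithmic convergence threshold\\
of warped resolvent splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many monotone operator splitting methods are relaxed projections
onto half-spaces generated by warped resolvents. The known a priori
conditions for their weak convergence require uniformly conditioned
kernels and relaxation parameters that stay away from $0$ and $2$. We
show that all these quantities may degenerate, and we determine how
fast. A single logarithmic condition is sufficient for weak
convergence and, for monotonically degenerating parameters, it is
also necessary. In particular, the condition numbers of the kernels
may grow like $\ln n$ (like $\ln^2n$ for gradient kernels), the
relaxation parameters may approach $2$ like $1/\ln n$, and none of
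these rates can be improved. For linear operators we find a
different exact threshold, up to which the convergence is strong.
\end{abstract}

\section{Introduction}

The setting of this paper is a real Hilbert space $\HH\neq\{0\}$, in
which we study the following inclusion.

\begin{problem}
\label{prob:1}
Let $W\colon\HH\to2^{\HH}$ be maximally monotone and let
$C\colon\HH\to\HH$ be $\alpha$-cocoercive, where $\alpha\in\RPP$. The
value $\alpha=+\infty$, with $1/\alpha=0$, is allowed when $C=0$. Set
$M=W+C$ and assume that $Z=\zer M\neq\varnothing$. We seek a point
in $Z$.
\end{problem}

Combettes \cite{Comb24} has shown that the proximal point,
Douglas--Rachford, forward-backward, and forward-backward-forward
algorithms, together with their primal-dual descendants, are
instances of one method for Problem~\ref{prob:1}. Given $x_0\in\HH$,
kernels $U_n\colon\HH\to\HH$, points $q_n\in\HH$, and relaxation
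parameters $\lambda_n\in\left]0,2\right[$, it reads
\begin{equation}
\label{e:warp}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
w_n=(U_n+W+C)^{-1}(U_nx_n)\\
w_n^*=U_nx_n-U_nw_n-Cw_n\\
t_n^*=w_n^*+Cq_n\\
\delta_n=\scal{x_n-w_n}{t_n^*}-\|w_n-q_n\|^2/(4\alpha)\\
d_n=\delta_nt_n^*/\|t_n^*\|^2\;\;\text{if}\;\delta_n>0,
\;\;\text{and}\;\;d_n=0\;\;\text{otherwise}\\
x_{n+1}=x_n-\lambda_nd_n.
\end{array}
\right.
\end{array}
\end{equation}
The central result on \eqref{e:warp} is \cite[Theorem~4.12]{Comb24}.
Its conditions (a) and (c) concern the asymptotic behavior of the
unknown iterates. Those which can be checked in advance are (b) and
(d). They yield weak convergence to a point in $Z$ when
\begin{equation}
\label{e:old}
\begin{cases}
\inf\lambda_n>0,\quad\sup\lambda_n<2,\quad q_n-x_n\to0,\\
\text{every $U_n$ is $\beta$-strongly monotone and
$\chi$-Lipschitzian, with}\;\beta>1/(4\alpha).
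\end{cases}
\end{equation}
Uniform bounds of this type go back to the hybrid methods of Solodov
and Svaiter \cite{Sol99a,Sol99b}. They appear in the warped proximal
and nonlinear forward-backward algorithms of \cite{Bui20,Gise21} and
in the recent inexact extension \cite[Theorem~3.5]{Marc26}, while the
stochastic extension \cite[Theorem~3.1]{Mada25} relies on asymptotic
conditions on the iterates. For the proximal point algorithm,
uniform bounds can be replaced by the divergence of a series
\cite{Brez78,Groe72}. The proofs of this fact use the decrease of a
residual, which is not available for \eqref{e:warp}.

Our aim is to find out how much of \eqref{e:old} is needed. The
answer is the following.

\begin{theorem}
\label{t:main}
Let $(\lambda_n)_{n\in\NN}$ be in $\left]0,2\right[$, let
$(\beta_n)_{n\in\NN}$ and $(\chi_n)_{n\in\NN}$ be in $\RPP$ with
$\inf\chi_n>0$, and set
\begin{equation}
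\label{e:par}
(\forall n\in\NN)\quad
\varepsilon_n=(2-\lambda_n)\frac{\beta_n}{\chi_n}
\quad\text{and}\quad
\tau_n=2+\sum_{k=0}^n\lambda_k(2-\lambda_k)\frac{\beta_k^2}{\chi_k^4}.
\end{equation}
Call a \emph{run} any sequence $(x_n)_{n\in\NN}$ generated by
\eqref{e:warp} for an instance of Problem~\ref{prob:1}, where, for
every $n\in\NN$, $q_n=x_n$ and
\begin{equation}
\label{e:ker}
U_n+C\;\text{is $(\beta_n+1/(4\alpha))$-strongly monotone and
$\chi_n$-Lipschitzian.}
\end{equation}
\begin{enumerate}
\item
\label{t:maini}
Every run converges weakly to a point in $Z$ provided that
\begin{equation}
\label{e:L}
\tau_n\to+\infty\quad\text{and}\quad
\varliminf\varepsilon_n\ln\tau_n>0.
\end{equation}
\end{enumerate}
Suppose, in addition, that $\dim\HH=+\infty$, that
$\sup\beta_n/\chi_n<1$, and that $(\varepsilon_n)_{n\in\NN}$ is
decreasing.
\begin{enumerate}[resume]
\item
\label{t:mainii}
If \eqref{e:L} fails, some run with $C=0$, $\alpha=+\infty$, and
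linear kernels does not converge weakly to a point in $Z$.
\item
\label{t:mainiii}
Consider only the instances in which $C=0$, $\alpha=+\infty$, and $W$
is linear and bounded. If
\begin{equation}
\label{e:S}
\sum_{n\geq1}\varepsilon_n\ln(\tau_n/\tau_{n-1})=+\infty,
\end{equation}
every run converges strongly to $\proj_Zx_0$. Otherwise, some run
with $W$ skew does not converge weakly to a point in $Z$.
\end{enumerate}
\end{theorem}

Item \ref{t:maini} will be proved for general points $q_n$, in a form
that contains \eqref{e:old} (Theorem~\ref{t:warp} and
Remark~\ref{r:old}). Here is what the theorem says in simple cases,
when $\dim\HH=+\infty$.
\begin{itemize}
\item
Let $\beta_n\equiv\beta<\chi\equiv\chi_n$ and let
$(\lambda_n)_{n\in\NN}$ increase. All runs converge weakly to a
solution if and only if $\varliminf(2-\lambda_n)\ln n>0$. Thus,
Groetsch's condition $\sum\lambda_n(2-\lambda_n)=+\infty$ is not
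sufficient.
\item
Let $\lambda_n\equiv1$, let $\beta_n\equiv\beta<\chi_0$, and let
$(\chi_n)_{n\in\NN}$ increase. All runs converge weakly to a solution
if and only if $\chi_n=O(\ln n)$.
\item
In the previous case, if $\chi_n\sim\ln n\,\ln\ln n$, all runs
converge strongly for linear operators, but weak convergence fails
for some nonlinear operator.
\end{itemize}
Indeed, in the first two cases $\tau_n=O(n)$, and the stated
conditions imply that $n/\ln^4n=O(\tau_n)$. In the third,
$\ln(\tau_n/\tau_{n-1})\sim1/n$.

Section~\ref{sec:2} lists the facts we use. In Section~\ref{sec:3}
we prove a logarithmic inequality which is valid for arbitrary
graph-based cuts, and in Section~\ref{sec:4} we turn to warped
resolvents. The counterexamples are built in Section~\ref{sec:5},
where the proof of Theorem~\ref{t:main} is completed.
Section~\ref{sec:6} gives the exact thresholds for gradient kernels
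and for the hybrid proximal extragradient method.

\section{Notation and background}
\label{sec:2}

We use the notation of \cite{Baus17}. In particular, $\BL(\HH)$ is
the space of bounded linear operators on $\HH$, $d_S$ is the distance
to a set $S$, $J_A=(\Id+A)^{-1}$, and ``increasing'' and
``decreasing'' are meant in the wide sense. Every monotone operator
has a maximally monotone extension. Now let $A$ be maximally
monotone. We need the following facts from \cite{Baus17}.
\begin{itemize}
\item
$J_A$ and $\Id-J_A$ are firmly nonexpansive with domain $\HH$, and
$\gra A$ is sequentially closed in
$\HH^{\text{weak}}\times\HH^{\text{strong}}$.
\item
If $B\colon\HH\to\HH$ is monotone and Lipschitzian, $A+B$ is
maximally monotone. If $B$ is also $\beta$-strongly monotone,
$(A+B)^{-1}$ is $\beta$-cocoercive with domain $\HH$. Hence $M$ is
maximally monotone, and \eqref{e:warp} is well defined under
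\eqref{e:ker}.
\item
A sequence which is Fej\'er monotone with respect to a nonempty set,
and whose weak sequential cluster points lie in that set, converges
weakly to one of its points.
\end{itemize}
Next, let $(y,y^*)\in\gra A$, $\gamma\in\RPP$, and
$s^*=(y-J_{\gamma A}y)/\gamma\in A(J_{\gamma A}y)$. Monotonicity gives
$\scal{s^*}{y^*-s^*}\geq0$, so that (see \cite{Brez78})
\begin{equation}
\label{e:BL}
\|y-J_{\gamma A}y\|\leq\gamma\|y^*\|.
\end{equation}
Finally, if $u\neq0$ and $e\perp u$, then
\begin{equation}
\label{e:skew}
\Gamma=\frac{\scal{\cdot}{u}e-\scal{\cdot}{e}u}{\|u\|^2}
\;\;\text{is skew},\quad\Gamma u=e,\quad\text{and}\quad
\|\Gamma\|=\frac{\|e\|}{\|u\|}.
\end{equation}

\section{Graph-based cuts}
\label{sec:3}

\subsection{Preview}

In this section the first two lines of \eqref{e:warp} are replaced
by an arbitrary choice of $(w_n,w_n^*)\in\gra W$. This is the scheme
of \cite[Theorem~4.8]{Comb24}, which originates in \cite{Bui22}. Set
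$\theta_n=\lambda_n\delta_n/\|t_n^*\|^2$ if $\delta_n>0$ and
$\theta_n=0$ otherwise, so that $x_{n+1}=x_n-\theta_nt_n^*$. Further,
set
\begin{equation}
\label{e:not}
\begin{cases}
u_n=x_n-w_n,\qquad r_n=\max\{\|u_n\|,\|w_n^*+Cw_n\|\},\\
\Delta_n=\lambda_n(2-\lambda_n)\|d_n\|^2
=(2-\lambda_n)\theta_n\delta_n
=2\theta_n\delta_n-\theta_n^2\|t_n^*\|^2.
\end{cases}
\end{equation}
When the parameters degenerate, the summability of
$(\Delta_n)_{n\in\NN}$ shows only that the residual $r_n$ is small
from time to time. To control the remaining iterates, we track their
distances to all the sets of approximate zeros
\begin{equation}
Z_\rho=\bigl\{y\in\HH\mid(\exists\,y^*\in My)\;\|y^*\|\leq\rho\bigr\},
\quad\rho\in\RPP,
\end{equation}
and we average over the scale $\rho$. The comparison with an exact
proximal step made below is in the spirit of Kobayashi's inequality
\cite{Koba75,Peyp10}. Earlier iterates also serve as reference points
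in the last-iterate analysis of \cite{Sham13}.

\subsection{A logarithmic inequality}

\begin{lemma}
\label{l:step}
Let $n\in\NN$, $z\in Z$, and $\rho\in\RPP$. Then:
\begin{enumerate}
\item
\label{l:stepi}
$\|x_{n+1}-z\|^2\leq\|x_n-z\|^2-\Delta_n$. In particular,
$\sum_{k\in\NN}\Delta_k<+\infty$.
\item
\label{l:stepii}
$d_{Z_\rho}^2(x_{n+1})\leq d_{Z_\rho}^2(x_n)+2\rho\theta_n\|u_n\|$.
\item
\label{l:stepiii}
$\|x_{n+1}-w_n\|\leq\|u_n\|$. In particular, $r_n\leq\rho$
$\Rightarrow$ $d_{Z_\rho}(x_{n+1})\leq\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every $(s,s^*)\in\gra M$, the monotonicity of $W$ and the
cocoercivity of $C$ yield
\begin{align}
\scal{w_n-s}{t_n^*-s^*}
&\geq\scal{w_n-s}{Cq_n-Cs}\nonumber\\
&\geq\scal{w_n-q_n}{Cq_n-Cs}+\alpha\|Cq_n-Cs\|^2
\geq-\frac{\|w_n-q_n\|^2}{4\alpha}
\label{e:enl}
\end{align}
(if $\alpha=+\infty$, the first inequality suffices). Suppose that
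$\theta_n>0$, since \ref{l:stepi} and \ref{l:stepii} are otherwise
clear. Let $y\in\HH$, $s=J_{\theta_nM}y$, and
$s^*=(y-s)/\theta_n\in Ms$. Then
$x_{n+1}-s=x_n-y-\theta_n(t_n^*-s^*)$ and
$x_n-y=u_n+(w_n-s)-\theta_ns^*$. Hence, by \eqref{e:enl},
\begin{align}
&\|x_{n+1}-s\|^2-\|x_n-y\|^2\nonumber\\
&\quad=-2\theta_n\scal{u_n}{t_n^*-s^*}
-2\theta_n\scal{w_n-s}{t_n^*-s^*}
+\theta_n^2\bigl(\|t_n^*\|^2-\|s^*\|^2\bigr)\nonumber\\
&\quad\leq-\Delta_n+2\theta_n\|u_n\|\,\|s^*\|.
\label{e:shadow}
\end{align}

\ref{l:stepi}: Take $y=z$ in \eqref{e:shadow}. Then $s=z$ and $s^*=0$.

\ref{l:stepii}: If $y\in Z_\rho$, then $\|s^*\|\leq\rho$ by
\eqref{e:BL}, and therefore $s\in Z_\rho$. Take the infimum over
$y\in Z_\rho$ in \eqref{e:shadow}.

\ref{l:stepiii}: Since $\scal{u_n}{t_n^*}\geq\delta_n$, we have
$\|u_n-\theta_nt_n^*\|^2\leq\|u_n\|^2-\Delta_n$. If $r_n\leq\rho$,
then $w_n\in Z_\rho$.
\end{proof}

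The next result says that, to move away from the approximate zeros,
the iterates must pay at each scale they cross.

\begin{proposition}
\label{p:log}
Let $m\leq n$ be in $\NN$, let $0<\rho_0<\rho_1$, and suppose that
$r_m\leq\rho_0$. Then
\begin{equation}
d_{Z_{\rho_1}}^2(x_{n+1})\ln\frac{\rho_1}{\rho_0}
\leq\frac{\rho_1^2}{2}+2\sum_{k=m+1}^n\theta_k\|u_k\|r_k.
\end{equation}
\end{proposition}
\begin{proof}
Let $\rho\in[\rho_0,\rho_1]$ and let $l$ be the largest index in
$\{m,\ldots,n\}$ such that $r_l\leq\rho$. Apply
Lemma~\ref{l:step}\ref{l:stepiii} at iteration $l$ and
Lemma~\ref{l:step}\ref{l:stepii} at iterations $l+1,\ldots,n$. Since
$Z_\rho\subset Z_{\rho_1}$, we get
\begin{equation}
d_{Z_{\rho_1}}^2(x_{n+1})\leq d_{Z_\rho}^2(x_{n+1})
\leq\rho^2+2\rho\sum_{\substack{m<k\leq n\\r_k>\rho}}\theta_k\|u_k\|.
\end{equation}
Divide by $\rho$ and integrate over $[\rho_0,\rho_1]$. The index $k$
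contributes on a set of measure at most $r_k$.
\end{proof}

\subsection{Weak convergence}

In the following theorem, \ref{t:cuta} says that $w_n$ is already
accurate. In \ref{t:cutb}, the first inequality bounds the depth of
the cut and the second its obliqueness.

\begin{theorem}
\label{t:cut}
Let $(\omega_n)_{n\in\NN}$ be a sequence in $\RPP$ such that
$\tau_n=2+\sum_{k=0}^n\omega_k\to+\infty$, and let $c\in\RPP$.
Suppose that every $n\in\NN$ satisfies one of the following:
\begin{enumerate}[label={\rm(\alph*)}]
\item
\label{t:cuta}
$\tau_nr_n^2\leq c$.
\item
\label{t:cutb}
$\omega_nr_n^2\leq c\Delta_n$ and
$\theta_n\|u_n\|r_n\leq c\Delta_n\ln\tau_n$.
\end{enumerate}
Then $x_n-J_Mx_n\to0$ and $(x_n)_{n\in\NN}$ has a weak limit in $Z$.
\end{theorem}
\begin{proof}
Let $l(n)$ be the first index such that $\tau_{l(n)}\geq\tau_n/2$.
Then $l(n)\to+\infty$ and therefore
$\zeta_n=\sum_{k\geq l(n)}\Delta_k\to0$. Take $n$ so large that
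$l(n)\geq1$ and $\zeta_n\leq1$, and set $I=\{l(n),\ldots,n\}$. Then
$\sum_{k\in I}\omega_k\geq\tau_n/2$. If some index in $I$ satisfies
\ref{t:cuta}, let $m$ be the largest one. Otherwise, let $m$ minimize
$r_k$ over $I$, in which case
$r_m^2\tau_n/2\leq\sum_{k\in I}\omega_kr_k^2\leq c$. In both cases
$r_m\leq\sqrt{2c/\tau_n}$ and the indices $m+1,\ldots,n$ satisfy
\ref{t:cutb}. Now fix $\rho\in\RPP$. For $n$ large,
Proposition~\ref{p:log} gives
\begin{equation}
d_{Z_\rho}^2(x_{n+1})\leq
\frac{\rho^2+4c\zeta_n\ln\tau_n}{\ln(\rho^2/(2c))+\ln\tau_n}\to0.
\end{equation}
The operator $\Id-J_M$ is nonexpansive and, by \eqref{e:BL}, its norm
is at most $\rho$ on $Z_\rho$. Hence
$\varlimsup\|x_n-J_Mx_n\|\leq\rho$ and, since $\rho$ is arbitrary,
$x_n-J_Mx_n\to0$. As $(J_Mx_n,x_n-J_Mx_n)\in\gra M$, every weak
sequential cluster point of $(x_n)_{n\in\NN}$ is in $Z$. We conclude
with Lemma~\ref{l:step}\ref{l:stepi}.
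\end{proof}

\section{Warped resolvent cuts}
\label{sec:4}

Throughout this section, $(x_n)_{n\in\NN}$ is generated by
\eqref{e:warp}, the kernels satisfy \eqref{e:ker} with $\beta_n>0$ and
$\inf\chi_n>0$, and $\varepsilon_n=(2-\lambda_n)\beta_n/\chi_n$.

\subsection{Weak convergence}

\begin{lemma}
\label{l:ker}
Set $c_0=\max\{5,1/\inf\chi_n\}$ and let $n\in\NN$. Then
$r_n\leq c_0\chi_n\|u_n\|$. If moreover
$16\chi_n\|q_n-x_n\|\leq\beta_n\|u_n\|$, then
\begin{equation}
\label{e:two}
\lambda_n(2-\lambda_n)\frac{\beta_n^2}{\chi_n^4}r_n^2
\leq16c_0^2\Delta_n\quad\text{and}\quad
\varepsilon_n\theta_n\|u_n\|r_n\leq2c_0\Delta_n.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{e:ker}, $\beta_n\leq\chi_n$ and $1/\alpha\leq4\chi_n$. Since
$w_n^*+Cx_n=(U_n+C)x_n-(U_n+C)w_n$,
\begin{equation}
\label{e:only}
\scal{u_n}{w_n^*+Cx_n}\geq
\Bigl(\beta_n+\frac1{4\alpha}\Bigr)\|u_n\|^2
\quad\text{and}\quad\|w_n^*+Cx_n\|\leq\chi_n\|u_n\|.
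\end{equation}
As $C$ is $1/\alpha$-Lipschitzian,
$\|w_n^*+Cw_n\|\leq5\chi_n\|u_n\|$, which proves the first claim. For
the second, we may assume that $u_n\neq0$. The number
$\xi=\|q_n-x_n\|$ satisfies $\xi\leq\|u_n\|$ and
$\xi/\alpha\leq\beta_n\|u_n\|/4$. Hence
$\|t_n^*\|\leq2\chi_n\|u_n\|$ and
\begin{align}
\delta_n&\geq\Bigl(\beta_n+\frac1{4\alpha}\Bigr)\|u_n\|^2
-\frac{\xi\|u_n\|}{\alpha}-\frac{(\|u_n\|+\xi)^2}{4\alpha}\nonumber\\
&=\beta_n\|u_n\|^2-\frac{\xi}{\alpha}
\Bigl(\frac{3\|u_n\|}2+\frac{\xi}4\Bigr)
\geq\frac{\beta_n}2\|u_n\|^2.
\end{align}
Inserting these bounds in
$\Delta_n=\lambda_n(2-\lambda_n)\delta_n^2/\|t_n^*\|^2
=(2-\lambda_n)\theta_n\delta_n$ and using the first claim gives
\eqref{e:two}.
\end{proof}

\begin{theorem}
\label{t:warp}
For every $n\in\NN$, let
$0<\omega_n\leq\lambda_n(2-\lambda_n)\beta_n^2/\chi_n^4$ and set
$\tau_n=2+\sum_{k=0}^n\omega_k$. Suppose that \eqref{e:L} holds and
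that $\sup\tau_n\chi_n\|q_n-x_n\|<+\infty$. Then $x_n-J_Mx_n\to0$ and
$(x_n)_{n\in\NN}$ has a weak limit in $Z$.
\end{theorem}
\begin{proof}
By \eqref{e:L}, $\inf\varepsilon_n\ln\tau_n>0$. The indices for which
$16\chi_n\|q_n-x_n\|\leq\beta_n\|u_n\|$ therefore satisfy condition
\ref{t:cutb} of Theorem~\ref{t:cut} with a common constant, by
\eqref{e:two}. For the other indices,
\begin{equation}
r_n\leq16c_0\frac{\chi_n^2}{\beta_n}\|q_n-x_n\|
\leq\frac{32c_0}{\varepsilon_n}\chi_n\|q_n-x_n\|
=O\Bigl(\frac{\ln\tau_n}{\tau_n}\Bigr),
\end{equation}
and they satisfy condition \ref{t:cuta}.
\end{proof}

\begin{remark}
\label{r:old}
Let us compare Theorem~\ref{t:warp} with earlier results.
\begin{enumerate}
\item
Under \eqref{e:old}, we have \eqref{e:ker} with
$\beta_n=\beta-1/(4\alpha)$ and $\chi_n=\chi+1/\alpha$. Thus
$\inf\varepsilon_n>0$ and
$\omega=\inf\lambda_n(2-\lambda_n)\beta_n^2/\chi_n^4>0$. Set
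$a_{-1}=0$, $a_n=(2^{-n}+\sup_{k\geq n}\|q_k-x_k\|)^{-1}$, and
$\omega_n=\min\{\omega,a_n-a_{n-1}\}$. Then $\tau_n\to+\infty$ and
$\tau_n\leq2+a_n$, so that Theorem~\ref{t:warp} applies.
\item
The kernels enter the proof only through \eqref{e:only}. A relative
error of norm at most $\sigma_n\|u_n\|$ in $w_n^*$, of the type
considered in \cite{Marc26}, is thus covered by replacing
$(\beta_n,\chi_n)$ with $(\beta_n-\sigma_n,\chi_n+\sigma_n)$, provided
that $\sigma_n<\beta_n$.
\item
Suppose that $\dim\HH<+\infty$ and $q_n\equiv x_n$. Then
$\tau_n\to+\infty$ is enough. Indeed, \eqref{e:two} gives
$\varliminf r_n=0$, so that the Fej\'er monotone sequence
$(x_n)_{n\in\NN}$ has a cluster point in $Z$. The logarithm in
\eqref{e:L} is therefore an infinite-dimensional phenomenon.
\end{enumerate}
\end{remark}

\subsection{Strong convergence for linear operators}

For a linear operator, the adjoint lets us run the argument of
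Proposition~\ref{p:log} backward in time. Given a decreasing sequence
$(\varepsilon_n)_{n\in\NN}$ and $\tau_n\uparrow+\infty$, set
$\tau_{-1}=2$ and define a decreasing function $E$ on
$\left]2,+\infty\right[$ by
\begin{equation}
\label{e:E}
(\forall n\in\NN)(\forall\tau\in\left]\tau_{n-1},\tau_n\right])\quad
E(\tau)=\varepsilon_n.
\end{equation}
Then \eqref{e:S} means that $\int_2^{+\infty}E(\tau)d\tau/\tau=+\infty$.

\begin{theorem}
\label{t:lin}
Suppose that $C=0$, $\alpha=+\infty$, $M\in\BL(\HH)$, and
$q_n\equiv x_n$. Suppose that the sequences of \eqref{e:par} satisfy
\eqref{e:S} and that $(\varepsilon_n)_{n\in\NN}$ decreases. Then
$x_n\to\proj_Zx_0$.
\end{theorem}
\begin{proof}
Note that \eqref{e:S} forces $\tau_n\to+\infty$. Since $M+M^*$ is
positive, $Z=\ker M=\ker M^*$. We shall use only
Lemma~\ref{l:step}, \eqref{e:two}, and the relations
$x_{n+1}=x_n-\theta_nMw_n$ and $r_n=\max\{\|u_n\|,\|Mw_n\|\}$. They are
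preserved when $\proj_Zx_0$ is subtracted from every $x_n$ and $w_n$.
We may thus assume that $x_0\perp Z$, and we must show that the limit
$\ell$ of the decreasing sequence $(\|x_n\|)_{n\in\NN}$ is zero.

By \eqref{e:two}, there exists $c\in\RPP$ such that
$\sum(\tau_n-\tau_{n-1})r_n^2\leq c$ and
$\sum\varepsilon_n\theta_n\|u_n\|r_n\leq c$. For $\rho\in\RPP$, let
$k(\rho)$ be the first index such that $r_{k(\rho)}\leq\rho$ and set
$P(\rho)=\rho\sum_{n<k(\rho)}\theta_n\|u_n\|$. If $n<k(\rho)$, then
$r_n>\rho$ and $\tau_n\leq2+c/\rho^2$. Consequently,
\begin{equation}
\int_0^1E(2+c/\rho^2)P(\rho)\frac{d\rho}{\rho}
\leq\sum_{n\in\NN}\varepsilon_n\theta_n\|u_n\|r_n\leq c.
\end{equation}
Since $\int_0^1E(2+c/\rho^2)d\rho/\rho=+\infty$ by \eqref{e:S}, we
obtain $\varliminf_{\rho\downarrow0}P(\rho)=0$.

Fix $\eta\in\RPP$ and $\rho\in\RPP$, and set $k=k(\rho)$ and
$\gamma=\eta/\rho$. Define $y_k=J_{\gamma M^*}x_k$ and, for
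$n=k-1,\ldots,0$, $y_n=J_{\theta_nM^*}y_{n+1}$. These resolvents are
linear, nonexpansive, and commute with $M^*$, and
$\gamma M^*y_k=x_k-J_{\gamma M^*}x_k$. Hence $\|y_n\|\leq\|x_0\|$ and
$\|M^*y_n\|\leq\|x_0\|/\gamma$ for $n\leq k$. By \eqref{e:BL},
$\|x_k-J_{\gamma M}x_k\|\leq\|u_k\|+\gamma\|Mw_k\|\leq\rho+\eta$, so
that
\begin{equation}
\scal{x_k}{y_k}=\scal{J_{\gamma M}x_k}{x_k}
\geq\ell^2-\|x_0\|(\rho+\eta).
\end{equation}
Moreover, for $n<k$, Lemma~\ref{l:step}\ref{l:stepiii} yields
\begin{equation}
\scal{x_{n+1}}{y_{n+1}}-\scal{x_n}{y_n}
=\theta_n\scal{x_{n+1}-w_n}{M^*y_n}
\leq\theta_n\|u_n\|\,\|x_0\|\rho/\eta.
\end{equation}
Summing, we get
$\scal{x_0}{y_0}\geq\ell^2-\|x_0\|(\rho+\eta+P(\rho)/\eta)$. Let
$\rho\downarrow0$ along a sequence on which $P(\rho)\to0$ and $y_0$
converges weakly. Since $M^*y_0\to0$, the limit lies in $Z$ and is
orthogonal to $x_0$. Thus $\ell^2\leq\eta\|x_0\|$, where $\eta$ is
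arbitrary.
\end{proof}

\section{Divergent cuts}
\label{sec:5}

\subsection{Preview}

All our negative results follow from one statement, in which the
components of $x_n-w_n$ along and across the normal $t_n^*$ have
prescribed relative sizes $p_n$ and $h_n$.

\begin{theorem}
\label{t:neg}
Suppose that $\dim\HH=+\infty$. Let $(\lambda_n)_{n\in\NN}$ be in
$\left]0,2\right[$, let $(p_n)_{n\in\NN}$, $(h_n)_{n\in\NN}$, and
$(\varepsilon_n)_{n\in\NN}$ be in $\RPP$, and let $\Lambda\geq1$.
Suppose that $(\varepsilon_n)_{n\in\NN}$ decreases and that
\begin{equation}
\label{e:Lam}
(\forall n\in\NN)\quad h_n\leq\Lambda,\quad p_n\leq\Lambda h_n,
\quad\text{and}\quad\frac{\varepsilon_n}{\Lambda}\leq
(2-\lambda_n)\frac{p_n}{h_n}\leq\Lambda\varepsilon_n.
\end{equation}
Set $\omega_n=\lambda_n(2-\lambda_n)p_n^2$ and
$\tau_n=2+\sum_{k=0}^n\omega_k$, and suppose that \eqref{e:L} fails.
Then there exist a maximally monotone operator
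$M\colon\HH\to2^{\HH}$ with $0\in M0$, a sequence
$(w_n,t_n^*)_{n\in\NN}$ in $\gra M$, and a sequence $(x_n)_{n\in\NN}$
which does not converge weakly to a zero of $M$, such that
\begin{equation}
\label{e:neg}
(\forall n\in\NN)\quad
\begin{cases}
x_{n+1}=x_n-\lambda_np_nt_n^*\\
\scal{x_n-w_n}{t_n^*}=p_n\|t_n^*\|^2\\
\|x_n-w_n\|^2=(p_n^2+h_n^2)\|t_n^*\|^2.
\end{cases}
\end{equation}
If \eqref{e:S} fails, the same conclusion holds with a skew operator
$M\in\BL(\HH)$.
\end{theorem}

The idea is as follows. An iterate which rotates at frequency $\nu$
loses about $\omega_n\nu^2$ of its norm at iteration $n$. It can
therefore wait until iteration $N$ at almost no cost if $\nu$ is of
order $1/\tau_N$. Oblique cuts can double or halve the frequency at a
cost of order $\varepsilon_N$. A trip to a fixed plane thus costs
about $\varepsilon_N\ln\tau_N$. Between two trips, a nonlinear brake
lowers the frequency by an arbitrary factor at an arbitrarily small
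cost. The general plan of carrying a unit vector through infinitely
many orthogonal subspaces with a summable loss is familiar from the
counterexamples to norm convergence of products of projections
\cite{Hund04,Kope14,Pasz12}.

Until the end of the proof of Theorem~\ref{t:neg}, its sequences are
fixed and $\theta_n=\lambda_np_n$. By \eqref{e:Lam},
\begin{equation}
\label{e:bds}
\theta_n\leq2p_n\leq2\Lambda h_n\leq2\Lambda^2,\quad
\omega_n\leq\Lambda\varepsilon_n\theta_nh_n,\quad\text{and}\quad
\lambda_np_n^2\leq\Lambda^2\omega_n/\varepsilon_n.
\end{equation}
In particular, if $\tau_n\to+\infty$, then
$\sum\theta_nh_n=\sum\theta_n=+\infty$.

\subsection{Nonexpansive steps}

Let $\GG=\bigoplus_{i\in I}\GG_i$ be a Hilbert direct sum. For every
$i\in I$, let $S_i\subset\GG_i\times\GG_i$ be a monotone set which
contains $(0,0)$ and consists of pairs of orthogonal vectors. The
finite sums of pairs taken from distinct sets $S_i$ form a monotone
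set. Let $A$ be a maximally monotone operator on $\GG$ whose graph
contains it. For $n\in\NN$ and a skew operator $\Gamma\in\BL(\GG)$
with $\|\Gamma\|\leq h_n$, set
\begin{equation}
Q_{n,\Gamma}=(A^{-1}+p_n\Id+\Gamma)^{-1}\quad\text{and}\quad
T_{n,\Gamma}=\Id-\theta_nQ_{n,\Gamma}.
\end{equation}
Since $p_nQ_{n,\Gamma}$ is firmly nonexpansive, $T_{n,\Gamma}$ is
nonexpansive. An \emph{orbit} is a sequence such that
$x_{n+1}=T_{n,\Gamma_n}x_n$ for some such operators
$(\Gamma_n)_{n\in\NN}$. For $m\leq n$, the \emph{cost} of moving from
$x$ at time $m$ to $y$ at time $n$ is
\begin{equation}
D_{m,n}(x,y)=\inf_{\Gamma_m,\ldots,\Gamma_{n-1}}
\|T_{n-1,\Gamma_{n-1}}\cdots T_{m,\Gamma_m}x-y\|,
\end{equation}
with $D_{m,m}(x,y)=\|x-y\|$. By nonexpansiveness,
$D_{l,n}(x,z)\leq D_{l,m}(x,y)+D_{m,n}(y,z)$. For the same reason, if
$0=n_0\leq n_1\leq\cdots$, $n_j\to+\infty$, and
$\sum_jD_{n_j,n_{j+1}}(y_j,y_{j+1})<1/4$, then
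\begin{equation}
\label{e:orbit}
\text{there exists an orbit such that}\;\;(\forall j\in\NN)\;\;
\|x_{n_j}-y_j\|\leq1/4.
\end{equation}

\begin{lemma}
\label{l:def}
Let $n\in\NN$, let $(w,t)\in\gra A$, and let $e\perp t$ satisfy
$\|e\|\leq h_n\|t\|$. Then, for all $x$ and $y$ in $\GG$,
$D_{n,n+1}(x,y)\leq\lambda_n\|x-w-p_nt-e\|+\|x-\theta_nt-y\|$.
\end{lemma}
\begin{proof}
By \eqref{e:skew}, there is a skew $\Gamma$ with $\|\Gamma\|\leq h_n$
and $\Gamma t=e$. Then $Q_{n,\Gamma}(w+p_nt+e)=t$, and
$\theta_nQ_{n,\Gamma}$ is $\lambda_n$-Lipschitzian.
\end{proof}

\begin{example}
\label{ex:rot}
A \emph{rotor of frequency} $\nu>0$ is a summand $\GG_i=\CC$, regarded
as a Euclidean plane, with $S_i=\{(z,\mathrm{i}\nu z)\mid z\in\CC\}$.
On it, $T_{n,0}$ is the multiplication by
$1-\mathrm{i}\theta_n\nu/(1+\mathrm{i}p_n\nu)$, whose squared modulus
is $1-\omega_n\nu^2/(1+p_n^2\nu^2)$. Hence one can move from a unit
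vector of the rotor at time $m$ to some unit vector of the rotor at
time $n$ at a cost of at most $\nu^2\sum_{k=m}^{n-1}\omega_k$. We call
this \emph{waiting}.
\end{example}

\subsection{Changing the frequency}

\begin{definition}
Let $K\geq1$ and $\nu>0$. A \emph{$(K,\nu)$-wave} in $\GG_i$ is a
curve $F\colon[0,s]\to\GG_i$ of class $\mathcal{C}^3$ such that $S_i$
contains the linear span of
$\{(F(\sigma),-F'(\sigma))\mid\sigma\in[0,s]\}$ and, on $[0,s]$,
\begin{equation}
\label{e:wave}
\|F\|\leq K/\nu,\quad\|F'\|=1,\quad\nu/K\leq\|F''\|\leq K\nu,
\quad\text{and}\quad\|F'''\|\leq K^2\nu^2.
\end{equation}
\end{definition}

For instance, if $z$ is a unit vector in a rotor of frequency
$\nu'\in[\nu/2,\nu]$, then
$\sigma\mapsto\mathrm{i}e^{-\mathrm{i}\nu'\sigma}z/\nu'$ is a
$(2,\nu)$-wave whose derivative at $0$ is $z$.

\begin{lemma}
\label{l:tr}
Suppose that $\tau_n\to+\infty$. Let $K\geq1$, set
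$\kappa(K)=1/(64K^4\Lambda^3)$, let $0<\nu\leq\kappa(K)$, and let
$m\in\NN$ satisfy $\varepsilon_m\leq\kappa(K)$. Then there exist $n>m$
and $s>0$ such that any two $(K,\nu)$-waves $F$ and $G$ on $[0,s]$ in
distinct summands satisfy
$D_{m,n}(F'(0),G'(s))\leq\varepsilon_m/\kappa(K)$.
\end{lemma}
\begin{proof}
Set $\mu=1/(8K^2)$, $\vartheta_m=s_m=0$, and, for $k\geq m$,
\begin{equation}
\vartheta_{k+1}=\min\{\vartheta_k+\mu\theta_kh_k\nu^2,\pi/2\}
\quad\text{and}\quad s_{k+1}=s_k+\theta_k.
\end{equation}
Let $n$ be the first index such that $\vartheta_n=\pi/2$ and set
$s=s_n$. Since $\theta_kh_k\nu^2\leq1$,
\begin{equation}
\label{e:dur}
\sum_{k=m}^{n-1}\theta_kh_k\nu^2\leq\frac{\pi}{2\mu}+1\leq16K^2.
\end{equation}
By orthogonality, the curves
$X_k=(\cos\vartheta_k)F+(\sin\vartheta_k)G$ satisfy \eqref{e:wave}. The
unit vectors $y_k=X_k'(s_k)$ lead from $y_m=F'(0)$ to $y_n=G'(s)$. In
view of \eqref{e:dur}, it is enough to show that, for $m\leq k<n$,
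\begin{equation}
\label{e:one}
D_{k,k+1}(y_k,y_{k+1})\leq4K^2\Lambda\varepsilon_m\theta_kh_k\nu^2.
\end{equation}
We drop the index $k$ from $\lambda$, $p$, $h$, $\theta$, $\omega$, and
$X$. Set $g=(2-\lambda)/\lambda$ and $\ell=\|y_{k+1}-y_k\|$. Then
$\ell\leq\mu\theta h\nu^2+K\theta\nu\leq2K\theta\nu$, so that
$\max\{\ell,g\ell\}\leq4Kp\nu\leq1$. The function
\begin{equation}
\xi\mapsto1-(1-\xi)^2-g\|y_k-(1-\xi)y_{k+1}\|^2
=\xi(2-\xi)-g\bigl(\xi^2+(1-\xi)\ell^2\bigr)
\end{equation}
equals $-g\ell^2\leq0$ at $0$ and $g\ell^2(1-g^2\ell^2)\geq0$ at
$g\ell^2$. Let $\xi\in[0,g\ell^2]$ be one of its zeros. Since
$g\theta^2=\omega$, \eqref{e:bds} gives
\begin{equation}
\label{e:xi}
\xi\leq4K^2\omega\nu^2\leq4K^2\Lambda\varepsilon_m\theta h\nu^2
\leq\mu\theta h\nu^2.
\end{equation}
Now set
\begin{equation}
w=\frac{(1-\xi)X_{k+1}(s_{k+1})-X(s_k)}{\theta},\quad
t=\frac{y_k-(1-\xi)y_{k+1}}{\theta},\quad e=y_k-w-pt.
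\end{equation}
By the definition of a wave, $(w,t)\in\gra A$ and $w\perp t$. The
choice of $\xi$ means that $1-\|y_k-\theta t\|^2=g\theta^2\|t\|^2$,
that is, $\scal{y_k}{t}=p\|t\|^2$. Hence $e\perp t$. If
$\|e\|\leq h\|t\|$, then Lemma~\ref{l:def} gives
$D_{k,k+1}(y_k,y_{k+1})\leq\xi$, and \eqref{e:one} follows from
\eqref{e:xi}.

It remains to check that $\|e\|\leq h\|t\|$. The curve
$Y=(1-\xi)X_{k+1}-X$ is a combination of $F$ and $G$ whose coefficient
vector has Euclidean norm at most
$\vartheta_{k+1}-\vartheta_k+\xi\leq2\mu\theta h\nu^2$. Thus
$\|Y\|\leq2K\mu\theta h\nu$ and $\|Y'\|\leq2\mu\theta h\nu^2$. Taylor's
formula yields
\begin{equation}
\|t\|=\frac{\|X'(s_{k+1})-X'(s_k)+Y'(s_{k+1})\|}{\theta}
\geq\frac{\nu}{K}-\frac{K^2\theta\nu^2}{2}-2\mu h\nu^2
\geq\frac{\nu}{2K}.
\end{equation}
Since $e\perp t$, we have $\|e\|\leq\|y_k-w-\theta t/2\|$. Using the
error bound for the trapezoidal rule and $\theta^2\leq4\Lambda^3h$, we
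conclude that
\begin{align}
\|e\|&\leq\biggl\|\frac{X'(s_k)+X'(s_{k+1})}2
-\frac{X(s_{k+1})-X(s_k)}{\theta}\biggr\|
+\frac{\|Y'(s_{k+1})\|}2+\frac{\|Y(s_{k+1})\|}{\theta}\nonumber\\
&\leq\frac{K^2\theta^2\nu^2}{12}+\mu\theta h\nu^2+\frac{h\nu}{4K}
\leq K^2\Lambda^3h\nu^2+\frac{h\nu}{4K}
\leq\frac{h\nu}{2K}\leq h\|t\|,
\end{align}
as required.
\end{proof}

\subsection{Braking}

Denote by $\mathcal{D}$ the set of smooth compactly supported
functions on $\RR$, and write $f_\sigma=f(\cdot-\sigma)$. Fix an even
function $\phi\in\mathcal{D}$ which decreases on
$\left[0,+\infty\right[$, is supported in $[-1,1]$, and has norm $1$ in
$L^2(\RR)$. Given $\nu>\nu'>0$, a \emph{$(\nu,\nu')$-brake} is a
summand $\GG_i=L^2(\RR)$ in which $S_i$ consists of the following pairs:
\begin{equation}
\label{e:brake}
\begin{cases}
(f,\nu f'),&f\in\mathcal{D},\;\supp f\subset\left]-\infty,-1\right];\\
(f,\nu'f'),&f\in\mathcal{D},\;\supp f\subset\left[1,+\infty\right[;\\
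(\phi_\sigma,v\phi'_\sigma),&v=\nu\;\text{if}\;\sigma<0,\;\;
v\in[\nu',\nu]\;\text{if}\;\sigma=0,\;\;v=\nu'\;\text{if}\;\sigma>0.
\end{cases}
\end{equation}
Each pair is orthogonal. To check monotonicity, take two pairs
$(f,vf')$ and $(g,v'g')$ with $v\geq v'$. Integration by parts gives
$\scal{f-g}{vf'-v'g'}=(v'-v)\scal{f'}{g}$. Suppose that $v>v'$. Then
either the supports of $f$ and $g$ share at most one point, or
$f=\phi_\sigma$ and $g=\phi_{\sigma+a}$ with $a\geq0$. In the latter
case,
\begin{equation}
\scal{f'}{g}=\int_0^{+\infty}\phi'(\xi)
\bigl(\phi(\xi-a)-\phi(\xi+a)\bigr)d\xi\leq0.
\end{equation}
Thus $S_i$ is monotone. The cost in the next lemma does not depend on
the ratio $\nu/\nu'$.

\begin{lemma}
\label{l:br}
Suppose that $\tau_n\to+\infty$. Let $m\in\NN$, $N\in\NN$, and $R>0$,
and consider a $(\nu,\nu')$-brake with $\nu\leq\kappa(2)$ and
$\nu'\leq\varepsilon_N/\tau_N$. Then there exist $n\geq\max\{m,N\}$ and
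$\sigma\geq R$ such that
$D_{m,n}(\phi_{-R},\phi_\sigma)\leq4\Lambda^2\|\phi''\|(R+1)\nu$.
\end{lemma}
\begin{proof}
Set $s_m=-R$ and, for $k\geq m$,
\begin{equation}
v_k=\proj_{[\nu',\nu]}(-s_k/p_k),\quad\sigma_k=s_k+p_kv_k,
\quad\text{and}\quad s_{k+1}=s_k+\theta_kv_k.
\end{equation}
Then $(w,t)=(\phi_{\sigma_k},v_k\phi'_{\sigma_k})$ is one of the pairs
\eqref{e:brake}. Every point of $[s_k,s_{k+1}]$ is within $p_kv_k$ of
$\sigma_k$. Taylor's formula therefore gives
$\|\phi_{s_k}-w-p_kt\|\leq\|\phi''\|p_k^2v_k^2/2$ and
$\|\phi_{s_k}-\theta_kt-\phi_{s_{k+1}}\|\leq\|\phi''\|\theta_kp_kv_k^2$.
By Lemma~\ref{l:def} with $e=0$,
\begin{equation}
D_{k,k+1}(\phi_{s_k},\phi_{s_{k+1}})\leq2\|\phi''\|\lambda_kp_k^2v_k^2.
\end{equation}
Since $s_k\to+\infty$, there is a first index $n\geq\max\{m,N\}$ such
that $\sigma=s_n\geq R$. We have
$\lambda_kp_k^2v_k^2\leq\Lambda^2\nu(s_{k+1}-s_k)$ and
$s_{k+1}-s_k\leq1$. Hence the indices with $s_k<R$ contribute at most
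$\Lambda^2\nu(2R+1)$ to $\sum_{k=m}^{n-1}\lambda_kp_k^2v_k^2$. The
others satisfy $k<N$ and $v_k=\nu'$. By \eqref{e:bds}, they contribute
at most $\Lambda^2\nu'^2\tau_N/\varepsilon_N\leq\Lambda^2\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:neg}}

We first construct an orbit in a separable space $\GG$, in three
cases.

\emph{Case 1: $(\tau_n)_{n\in\NN}$ is bounded.} Let $\GG$ be a single
rotor with $\nu^2\sup\tau_n\leq1/2$, let $A=\mathrm{i}\nu\,\Id$, let
$\|x_0\|=1$, and take $\Gamma_n\equiv0$. By Example~\ref{ex:rot},
$\inf\|x_n\|\geq1/2$, whereas $\zer A=\{0\}$. This is the classical
rotation example.

In the other two cases $\tau_n\to+\infty$, and the summands include
rotors $(\CC_l)_{l\in\NN}$ of frequencies $\nu_l=2^{-l}\kappa(2)$. If
$\varepsilon_N\leq\nu_0$, Lemma~\ref{l:tr} with $K=2$ shows that,
starting at any time $m\geq N$ from any unit vector of $\CC_l$,
\begin{equation}
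\label{e:ladder}
\text{one can reach a unit vector of $\CC_{l'}$ at a cost of at most}\;
|l-l'|\varepsilon_N/\nu_0.
\end{equation}
We shall describe an itinerary which starts at time $0$, has total
cost less than $1/4$, and visits infinitely often both the unit circle
of $\CC_0$ and the subspace $\CC_0^\bot$. The projection onto $\CC_0$
of the orbit given by \eqref{e:orbit} then has norm at least $3/4$
infinitely often and at most $1/4$ infinitely often. This orbit has no
weak limit.

\emph{Case 2: $\tau_n\to+\infty$ and \eqref{e:S} fails.} Let
$\GG=\bigoplus_l\CC_l$ and let $A$ be the bounded skew operator
$(z_l)_{l\in\NN}\mapsto(\mathrm{i}\nu_lz_l)_{l\in\NN}$. With $E$ as in
\eqref{e:E}, we have $\sum_{l\geq2}E(2^l)<+\infty$ and therefore
$\varliminf lE(2^l)=0$. We can thus choose $l_0\geq2$ and an infinite
set $\mathbb{L}$ of integers $l\geq l_0$ such that
\begin{equation}
\label{e:c2}
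\sum_{l\geq l_0}\Bigl(2^{-l}+\frac{E(2^l)}{\nu_0}\Bigr)
+\sum_{l\in\mathbb{L}}\frac{2lE(2^l)}{\nu_0}<\frac14.
\end{equation}
For $l\geq l_0$, let $N_l$ be the first index such that
$\tau_{N_l}\geq2^l$, so that $\varepsilon_{N_l}=E(2^l)\leq\nu_0$. Start
from a unit vector of $\CC_{l_0}$ and proceed as follows for
$l=l_0,l_0+1,\ldots$. Wait in $\CC_l$ until the time is at least $N_l$,
at a cost of at most $2^l\nu_l^2\leq2^{-l}$. If $l\in\mathbb{L}$, go to
$\CC_0$ and back. Then go to $\CC_{l+1}$. By \eqref{e:ladder} and
\eqref{e:c2}, the total cost is less than $1/4$.

\emph{Case 3: $\tau_n\to+\infty$ and
$\varliminf\varepsilon_n\ln\tau_n=0$.} For $j\in\NN$, set
$\eta_j=2^{-j}/100$. The derivatives of the functions in $\mathcal{D}$
are dense in $L^2(\RR)$, since a function orthogonal to them is
constant. Choose $\psi^j\in\mathcal{D}$ and $R_j>1$ such that
\begin{equation}
\|(\psi^j)'\|=1,\quad\|(\psi^j)'-\phi\|\leq\eta_j,\quad\text{and}\quad
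\supp\psi^j\subset[1-R_j,R_j-1].
\end{equation}
There exists $K_j\geq2$ such that, for all $a\in\RR$ and $\nu>0$, the
curve
\begin{equation}
\label{e:trav}
\sigma\mapsto-\nu^{-1}\psi^j_{a+\nu\sigma},\quad
\text{whose derivative is}\quad\sigma\mapsto(\psi^j)'_{a+\nu\sigma},
\end{equation}
satisfies \eqref{e:wave} with $K=K_j$. Next, let $l(N)$ be the
smallest $l\in\NN$ such that $\nu_l\leq\varepsilon_N/\tau_N$. Along a
subsequence on which $\varepsilon_N\ln\tau_N\to0$, we have
$\varepsilon_N\to0$, $l(N)\to+\infty$, and, eventually,
\begin{equation}
\varepsilon_Nl(N)\leq
\varepsilon_N\bigl(1+\log_2(\tau_N/\varepsilon_N)\bigr)\to0.
\end{equation}
We can therefore select $N_0<N_1<\cdots$ such that the integers
$l_j=l(N_j)$ increase strictly and, for every $j\in\NN$,
\begin{equation}
\label{e:c3}
\max\biggl\{\frac{l_j\varepsilon_{N_j}}{\nu_0},\;
\frac{\varepsilon_{N_j}}{\kappa(K_j)},\;
\frac{\nu_{l_j}}{\kappa(K_j)},\;
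4\Lambda^2\|\phi''\|(R_j+1)\nu_{l_j}\biggr\}\leq\eta_j.
\end{equation}
Let $\GG$ be the direct sum of the rotors $(\CC_l)_{l\in\NN}$ and of
brakes $(\mathcal{E}_j)_{j\in\NN}$, where $\mathcal{E}_j$ is a
$(\nu_{l_j},\nu_{l_{j+1}})$-brake.

Start from a unit vector of $\CC_{l_0}$, wait until time $N_0$, and go
to $\CC_0$. This costs at most
$\nu_{l_0}^2\tau_{N_0}+\eta_0\leq2\eta_0$. Now suppose that we are at a
unit vector of $\CC_0$ at a time at least $N_j$. Make the following
seven moves, each of which costs at most $\eta_j$ by \eqref{e:c3}.
\begin{enumerate}[label=\arabic*.]
\item
Go to $\CC_{l_j}$ by \eqref{e:ladder}.
\item
Go to $(\psi^j)'_{-R_j}\in\mathcal{E}_j$ by Lemma~\ref{l:tr}, with
$K=K_j$ and $\nu=\nu_{l_j}$. The lemma provides $s$ before the waves
are chosen, and we take for $G$ the curve \eqref{e:trav} with
$a=-R_j-\nu s$. On $[0,s]$ its values are supported in
$\left]-\infty,-1\right]$, so it is a wave.
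\item
Jump to $\phi_{-R_j}$, without advancing the time.
\item
By Lemma~\ref{l:br} with $N=N_{j+1}$, reach some $\phi_a$ with
$a\geq R_j$ at a time at least $N_{j+1}$.
\item
Jump to $(\psi^j)'_a$.
\item
Go to $\CC_{l_{j+1}}$ by Lemma~\ref{l:tr}, with $K=K_j$ and
$\nu=\nu_{l_{j+1}}$. Here $F$ is the curve \eqref{e:trav}, whose values
are supported in $\left[1,+\infty\right[$.
\item
Go to $\CC_0$ by \eqref{e:ladder} with $N=N_{j+1}$.
\end{enumerate}
We are again at a unit vector of $\CC_0$, at a time at least $N_{j+1}$,
and we repeat. The total cost is at most
$2\eta_0+7\sum_j\eta_j=16/100<1/4$.

\emph{Conclusion.} In each case the orbit satisfies
$x_n=\widetilde{w}_n+p_nt_n^*+\Gamma_nt_n^*$ and
$x_{n+1}=x_n-\theta_nt_n^*$, where $t_n^*=Q_{n,\Gamma_n}x_n$ and
$(\widetilde{w}_n,t_n^*)\in\gra A$. Identify $\GG$ with a proper closed
subspace of $\HH$, let $f\in\GG^\bot$ be a unit vector, and set
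\begin{equation}
M=A\circ\proj_{\GG}\quad\text{and}\quad
w_n=\widetilde{w}_n+\sqrt{h_n^2\|t_n^*\|^2-\|\Gamma_nt_n^*\|^2}\,f.
\end{equation}
Then $M$ is maximally monotone, as the product of $A$ and of the zero
operator on $\GG^\bot$, $(w_n,t_n^*)\in\gra M$, and \eqref{e:neg}
holds. Cases 1 and 3 cover the failure of \eqref{e:L}. Cases 1 and 2
cover the failure of \eqref{e:S}, with $M$ bounded and skew.
\hfill$\square$

\subsection{Proof of Theorem~\ref{t:main}}

Item \ref{t:maini} follows from Theorem~\ref{t:warp}, and the first
assertion of \ref{t:mainiii} is Theorem~\ref{t:lin}. For the negative
assertions, set $p_n=\beta_n/\chi_n^2$ and
$h_n=\sqrt{\chi_n^2-\beta_n^2}/\chi_n^2$. Since $\inf\chi_n>0$ and
$\sup\beta_n/\chi_n<1$, \eqref{e:Lam} holds for some $\Lambda$, with
the sequences of \eqref{e:par}. Theorem~\ref{t:neg} provides $W=M$ and
sequences such that $u_n=x_n-w_n$ satisfies
$\scal{u_n}{t_n^*}=\beta_n\|u_n\|^2$ and $\|t_n^*\|=\chi_n\|u_n\|$. By
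\eqref{e:skew}, there exists a skew operator $B_n$ with
$B_nu_n=t_n^*-\beta_nu_n$ and $\|B_n\|^2\leq\chi_n^2-\beta_n^2$ (take
$B_n=0$ if $u_n=0$). The kernel $U_n=\beta_n\Id+B_n$ satisfies
\eqref{e:ker} and $U_nx_n-U_nw_n=t_n^*\in Mw_n$. Thus \eqref{e:warp}
produces $w_n$, $t_n^*$, and $d_n=p_nt_n^*$ from $x_n$, and
$(x_n)_{n\in\NN}$ is a run.
\hfill$\square$

\section{Special cases and variants}
\label{sec:6}

In this section $C=0$ and $\alpha=+\infty$.

\subsection{Gradient kernels}

Variable metric and Bregman kernels produce less oblique cuts. Their
condition numbers may grow like $\ln^2n$.

\begin{proposition}
Let $0<\inf_k\beta_k\leq\beta_n\leq\chi_n$ and set
\begin{equation}
\varepsilon_n=(2-\lambda_n)\sqrt{\beta_n/\chi_n}\quad\text{and}\quad
\tau_n=2+\sum_{k=0}^n\lambda_k(2-\lambda_k)/\chi_k^2.
\end{equation}
If \eqref{e:L} holds, then \eqref{e:warp} converges weakly to a point
in $Z$ whenever each $U_n$ is the $\chi_n$-Lipschitzian gradient of a
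$\beta_n$-strongly convex function. If $\dim\HH=+\infty$,
$\sup\beta_n/\chi_n<1$, and $(\varepsilon_n)_{n\in\NN}$ decreases, then
\eqref{e:L} is necessary for this property, even for self-adjoint
linear kernels.
\end{proposition}
\begin{proof}
We have $\delta_n\geq\beta_n\|u_n\|^2$ and, by the Baillon--Haddad
theorem \cite[Corollary~18.17]{Baus17},
$\delta_n\geq\|t_n^*\|^2/\chi_n$. Hence $r_n\leq c\|t_n^*\|$ with
$c=\max\{1,1/\inf\beta_k\}$, and
$\delta_n\geq\sqrt{\beta_n/\chi_n}\|u_n\|\,\|t_n^*\|$. It follows that
$\Delta_n\geq\lambda_n(2-\lambda_n)\|t_n^*\|^2/\chi_n^2$ and
$\Delta_n\geq\varepsilon_n\theta_n\|u_n\|\,\|t_n^*\|$, so that
Theorem~\ref{t:cut} applies.

For the converse, use Theorem~\ref{t:neg} with
$p_n=2/(\beta_n+\chi_n)$ and $p_n^2+h_n^2=1/(\beta_n\chi_n)$. This is
legitimate since $p_n/h_n=2\sqrt{\beta_n\chi_n}/(\chi_n-\beta_n)$ and
$1/\chi_n\leq p_n\leq2/\chi_n$. By \eqref{e:neg},
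$\|2t_n^*-(\chi_n+\beta_n)u_n\|=(\chi_n-\beta_n)\|u_n\|$. Hence there
exists a self-adjoint isometry $B_n$ (a reflection or $\Id$) such that
$U_n=((\chi_n+\beta_n)\Id+(\chi_n-\beta_n)B_n)/2$ maps $u_n$ to
$t_n^*$. The spectrum of $U_n$ is contained in $\{\beta_n,\chi_n\}$.
\end{proof}

\subsection{The hybrid proximal extragradient method}

The method of \cite{Sol99a} uses a relative error tolerance
$\sigma<1$. It may in fact tend to $1$ like $1-1/\ln n$, and no faster.

\begin{proposition}
\label{p:hpe}
Let $(\gamma_n)_{n\in\NN}$ be a bounded sequence in $\RPP$, let
$(\sigma_n)_{n\in\NN}$ be in $\left]0,1\right[$, and set
$\varepsilon_n=1-\sigma_n$ and
$\tau_n=2+\sum_{k=0}^n\varepsilon_k\gamma_k^2$. If \eqref{e:L} holds,
then every sequence such that, for every $n\in\NN$,
\begin{equation}
\label{e:hpe}
t_n^*\in Mw_n,\quad
\|\gamma_nt_n^*+w_n-x_n\|\leq\sigma_n\|w_n-x_n\|,\quad
x_{n+1}=x_n-\gamma_nt_n^*
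\end{equation}
converges weakly to a point in $Z$. If $\dim\HH=+\infty$ and
$(\sigma_n)_{n\in\NN}$ increases, then \eqref{e:L} is necessary for
this to hold for every $M$.
\end{proposition}
\begin{proof}
If $u_n=0$, then $t_n^*=0$ and $r_n=0$. Otherwise, \eqref{e:hpe} gives
$2\gamma_n\delta_n-\gamma_n^2\|t_n^*\|^2\geq\varepsilon_n\|u_n\|^2>0$.
The update is then a graph-based cut with
$\lambda_n=\gamma_n\|t_n^*\|^2/\delta_n\in\left]0,2\right[$,
$\theta_n=\gamma_n$, and $\Delta_n\geq\varepsilon_n\|u_n\|^2$. Since
$\gamma_nr_n\leq\max\{2,\sup\gamma_k\}\|u_n\|$, Theorem~\ref{t:cut}
applies with $\omega_n=\varepsilon_n\gamma_n^2$.

For the converse, define $\lambda_n\in\left]1,2\right[$ by
$\lambda_n(2-\lambda_n)=(1+\sigma_0^2)(1-\sigma_n^2)$, and set
$p_n=\gamma_n/\lambda_n$ and $h_n=\sigma_0p_n$. Then
$\varepsilon_n/2\leq2-\lambda_n\leq4\varepsilon_n$, so that
Theorem~\ref{t:neg} applies, and \eqref{e:neg} gives
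$\|\gamma_nt_n^*-u_n\|^2=\|u_n\|^2
-\lambda_n(2-\lambda_n)p_n^2\|t_n^*\|^2=\sigma_n^2\|u_n\|^2$.
\end{proof}

\subsection{Splitting algorithms}

\begin{example}
Let $M=A+B$, where $A$ is maximally monotone and $B\colon\HH\to\HH$ is
monotone and $\beta$-Lipschitzian. Tseng's method \cite{Tsen00} sets
$w_n=J_{\gamma_nA}(x_n-\gamma_nBx_n)$ and
$x_{n+1}=w_n-\gamma_n(Bw_n-Bx_n)$. As noted in \cite{Sol99a}, it
satisfies \eqref{e:hpe} with $\sigma_n=\beta\gamma_n$. By
Proposition~\ref{p:hpe}, it converges weakly to a point in $Z$ if, for
some $\eta>0$, $\eta\leq\gamma_n\leq(1-\eta/\ln(n+3))/\beta$. The upper
bound in \cite[Theorem~7.1]{Comb24} is $(1-\eta)/\beta$.
\end{example}

\begin{example}
The projective splitting algorithm of \cite{Alot14}, as stated in
\cite[Proposition~9.1]{Comb24}, is \eqref{e:warp} for the Kuhn--Tucker
operator $(x,y^*)\mapsto(Ax+L^*y^*)\times(B^{-1}y^*-Lx)$ with the
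kernels $U_n\colon(x,y^*)\mapsto(\gamma_n^{-1}x-L^*y^*,Lx+\sigma_ny^*)$.
Let $\eta\in\left]0,1\right[$, $\lambda_n\in[\eta,2-\eta]$, and
$\beta_n=\eta/\sqrt{\ln(n+3)}$. Theorem~\ref{t:main}\ref{t:maini},
with $\chi_n=\|L\|+1/\beta_n$, shows that weak convergence persists
when $\gamma_n$ and $\sigma_n$ are chosen freely in the expanding
intervals $[\beta_n,1/\beta_n]$.
\end{example}

\begin{remark}
Our necessity statements concern whole classes of operators and
kernels. Particular members can do better: for $U_n\equiv\Id$ and
$C=0$, Groetsch's condition suffices \cite[Theorem~5.1]{Comb24}. We do
not claim that \eqref{e:L} is necessary in the last two examples, for
a prescribed finite $\alpha$, or for sequences
$(\varepsilon_n)_{n\in\NN}$ which are not monotone.
\end{remark}

\end{document}
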